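# The Weyl-Heisenberg ensemble: hyperuniformity from a monotone variance formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abreu, Pereira, Romero and Torquato proved that the number variance $\sigma^2(R)$ of a Weyl-Heisenberg ensemble in a ball of radius $R$ in $\mathbb R^d$ has exact order $R^{d-1}$, under a decay condition on the window function. We obtain the upper and the lower bound together from one identity, whose derivation needs only the theorems of Plancherel and Fubini. For every window function of $L^2$-norm one, the identity shows that $\sigma^2(R)/R^{d-1}$ is positive and nondecreasing. Its limit is an explicit multiple of the first absolute moment of the total correlation function, and the decay condition makes this moment finite.

*Keywords:* Weyl-Heisenberg ensemble, hyperuniformity, number variance, chords, Landau levels.

## 1. Introduction

In a gas of independent particles, the number of particles in a ball fluctuates with a variance equal to its mean. A many-particle system is called *hyperuniform* when, for large balls, the variance is negligible compared with the volume [2]. In the most strongly hyperuniform systems it grows like the area of the bounding sphere.

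Abreu, Pereira, Romero and Torquato [1] found this behaviour in the *Weyl-Heisenberg (WH) ensembles*. These are determinantal point processes on $\mathbb R^d$, $d=2m$, built from a window function $g\in L^2(\mathbb R^m)$. They include the Ginibre ensemble and its analogues in higher Landau levels, and in general they are anisotropic. For windows with polynomial time-frequency decay (condition (2) below), the main theorem of [1] is the bound $\sigma^2(R)\lesssim R^{d-1}$ [1, Theorem 5.6]. It is complemented by a lower bound of the same order [1, Theorem 5.8]. In this note we prove both at once, by showing that $\sigma^2(R)/R^{d-1}$ increases to a finite limit.

The proofs in [1] pass through a concentration operator. The upper bound comes from an inequality for functions of bounded variation [3], and the lower bound from the eigenvalue estimates of De Mari, Feichtinger and Nowak [4]. The later treatment in [5] uses the same two sources. General lower bounds for stationary random measures appear in [6]. Fourier-analytic asymptotics, assuming a power law for the structure factor, appear in [7]. For the Landau levels and the Gaussian window there are explicit computations [8, 9].

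Two elementary approaches are closest to the present one, and they give the simplest earlier proofs known to us.

- Lin [10, Lemmas 2.0.1 and 2.0.2] estimates the interaction between a set and its complement by two separate arguments, both applicable to WH ensembles. The upper bound uses the volume of a boundary layer. The lower bound uses a reverse estimate for that layer, a density estimate for the complement, and a pointwise lower bound for the kernel near the diagonal.
- Torquato and Stillinger [2] write the variance in terms of the volume common to two balls and expand that volume for large $R$. This identifies the limiting constant. To pass to the limit one needs the first-order term of the expansion and a dominating bound, as in the earlier work of Martin and Yalcin [11].

We start from the same classical expression for the variance, but we neither estimate nor expand the common volume. We cut the ball into chords and use the fact that an interval of length $\ell$, when shifted by $a$, uncovers a length $\min\{a,\ell\}$. Cutting into chords is itself classical in Matheron's theory of the covariogram [12]; see also [13]. The contribution here is the observation that it makes $\sigma^2(R)/R^{d-1}$ visibly monotone, of which we know no earlier use for this problem.

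For the upper bound alone, the boundary-layer argument is about as short as ours. The simplification is that no second argument is needed. The upper bound, the lower bound, the limiting constant and the necessary and sufficient condition on $g$ are all read from one formula, which has no remainder term and uses no regularity of the kernel.

Section 2 recalls the variance of a determinantal process. Section 3 defines the ensembles and proves the theorem; the entire proof is in Section 3.2. The rest of Section 3 recovers the statements of [1] on other observation windows and on higher Landau levels. Section 4 concludes.

## 2. Determinantal processes and hyperuniformity

### 2.1. The mean and the variance

Let $\mathcal X$ be a determinantal point process (DPP) on $\mathbb R^d$ with a continuous Hermitian kernel $K$. Its first two intensities are
$$\rho_1(z)=K(z,z),\qquad \rho_2(z,w)=K(z,z)K(w,w)-|K(z,w)|^2 .$$
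They are the densities of the first two factorial moments [14, Chapter 1]. That is, the number $\mathcal X(\Omega)$ of points in a bounded Borel set $\Omega$ satisfies
$$\mathbb E[\mathcal X(\Omega)]=\int_\Omega\rho_1,\qquad \mathbb E\big[\mathcal X(\Omega)(\mathcal X(\Omega)-1)\big]=\int_{\Omega\times\Omega}\rho_2 .$$
Adding these and subtracting the square of the mean gives
$$\mathbb V[\mathcal X(\Omega)]=\int_\Omega K(z,z)\,dz-\int_{\Omega\times\Omega}|K(z,w)|^2\,dz\,dw. \tag{1}$$

### 2.2. Hyperuniformity

Let $D_R\subset\mathbb R^d$ be a ball of radius $R$, and put $\sigma^2(R)=\mathbb V[\mathcal X(D_R)]$. The process is hyperuniform if $\sigma^2(R)=o(R^d)$ as $R\to\infty$.

We write $|\Omega|$ for the Lebesgue measure of $\Omega$. The open unit ball of $\mathbb R^{d-1}$ is denoted by $B$, and its volume by $\kappa_{d-1}$.

## 3. The Weyl-Heisenberg ensembles

### 3.1. Time-frequency shifts and the correlation kernel

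Let $d=2m$. For $z=(x,\xi)\in\mathbb R^m\times\mathbb R^m$ and $f,g\in L^2(\mathbb R^m)$, set
$$\pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x),\qquad V_gf(z)=\langle f,\pi(z)g\rangle=\int_{\mathbb R^m}f(t)\overline{g(t-x)}\,e^{-2\pi i\xi\cdot t}\,dt .$$

**Definition 3.1.** Let $\|g\|_2=1$. The *WH ensemble* with window $g$ is the DPP on $\mathbb R^d$ with kernel $K_g(z,w)=\langle\pi(w)g,\pi(z)g\rangle$.

The definition in [1] also requires that
$$|V_gg(z)|\le C(1+|z|)^{-s}\qquad\text{for some } C>0 \text{ and } s>d+1. \tag{2}$$
We will say explicitly when this is assumed. We write
$$\Theta(z)=|V_gg(z)|^2,\qquad M_g=\int_{\mathbb R^d}|z|\,\Theta(z)\,dz ,$$
and allow $M_g=\infty$. In statistical mechanics, $-\Theta$ is called the total correlation function.

**Remark 3.2.** The process exists with or without (2). By the Macchi-Soshnikov theorem [14, Theorem 4.5.5], a continuous Hermitian kernel whose operator satisfies $0\le K\le I$ defines a DPP. The kernel $K_g$ is continuous and represents the orthogonal projection onto $V_g(L^2(\mathbb R^m))$. These facts play no role in the proof below.

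### 3.2. Hyperuniformity and the growth of the variance

The following theorem contains Theorems 5.6 and 5.8 of [1].

**Theorem 3.3.** *Let $g\in L^2(\mathbb R^m)$ have norm one. For every $R>0$, the number variance of the WH ensemble with window $g$ satisfies*
$$\frac{\sigma^2(R)}{R^{d-1}}=\int_{\mathbb R^d}\int_B\min\Big\{|z|,\;2R\sqrt{1-|y|^2}\Big\}\,dy\;\Theta(z)\,dz. \tag{3}$$
*This ratio is positive and nondecreasing in $R$, and it tends to $\kappa_{d-1}M_g\in(0,\infty]$ as $R\to\infty$. In particular, if $M_g<\infty$, as is the case under (2), then the ensemble is hyperuniform and*
$$0<\sigma^2(1)\,R^{d-1}\le\sigma^2(R)\le\kappa_{d-1}M_g\,R^{d-1},\qquad R\ge1. \tag{4}$$

*Proof.* For fixed $x$, the function $V_gg(x,\cdot)$ is the Fourier transform of $g\,\overline{g(\cdot-x)}$. By Plancherel's theorem,
$$\int_{\mathbb R^d}\Theta(z)\,dz=\iint|g(t)|^2\,|g(t-x)|^2\,dt\,dx=1 .$$
Also $K_g(z,z)=1$ and $|K_g(z,w)|^2=\Theta(z-w)$, because $\pi(w)^*\pi(z)$ equals $\pi(z-w)$ up to a factor of modulus one. Taking the difference of the two points as a new variable in (1), we get
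$$\mathbb V[\mathcal X(\Omega)]=|\Omega|-\int_{\mathbb R^d}|\Omega\cap(\Omega+z)|\,\Theta(z)\,dz=\int_{\mathbb R^d}|\Omega\setminus(\Omega+z)|\,\Theta(z)\,dz. \tag{5}$$

By (5) we may centre $D_R$ at the origin. Fix $z\neq0$ and identify $z^\perp$ with $\mathbb R^{d-1}$. The chords of $D_R$ parallel to $z$ pass through the points $Ry$, $y\in B$, and have length $\ell=2R\sqrt{1-|y|^2}$. Translation by $z$ slides each chord along its own line and uncovers a piece of length $\min\{|z|,\ell\}$. By Fubini's theorem,
$$|D_R\setminus(D_R+z)|=R^{d-1}\int_B\min\Big\{|z|,\;2R\sqrt{1-|y|^2}\Big\}\,dy .$$
Together with (5), this is (3).

For $z\ne0$ and $y\in B$, the minimum in (3) is positive and nondecreasing in $R$, with limit $|z|$. Since $\Theta$ is a probability density, the ratio is positive and nondecreasing, and by monotone convergence its limit is $\kappa_{d-1}M_g$. For $R\ge1$ it therefore lies between its value at $1$ and this limit, which is (4). Finally, (2) gives $|z|\,\Theta(z)\le C^2(1+|z|)^{1-2s}$, and this is integrable because $2s-1>d$. $\square$

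**Remark 3.4.** The theorem shows that $\sigma^2(R)=O(R^{d-1})$ holds if and only if $M_g<\infty$. In (2), any $s>(d+1)/2$ would suffice. The lower bound in (4) requires no decay.

**Remark 3.5.** Hyperuniformity itself requires no decay either. After dividing (3) by $R$, the minimum is at most $\min\{|z|/R,2\}$. Dominated convergence then gives $\sigma^2(R)=o(R^d)$ for every $g$ of norm one. This is an instance of a known property of stationary DPP's with projection kernels; see [15, Section 7].

### 3.3. Other observation windows

The proof applies unchanged to the dilates of a nonempty bounded open convex set $\Omega$. For $y\in z^\perp$, let $\ell_z(y)$ be the length of the interval $\Omega\cap(y+\mathbb Rz)$. Then
$$\frac{\mathbb V[\mathcal X(R\Omega)]}{R^{d-1}}=\int_{\mathbb R^d}\int_{z^\perp}\min\{|z|,R\,\ell_z(y)\}\,dy\;\Theta(z)\,dz .$$
This ratio is again positive and nondecreasing. Its limit is $\int|z|\,A(z)\,\Theta(z)\,dz$, where $A(z)$ is the $(d-1)$-dimensional volume of the projection of $\Omega$ onto $z^\perp$.

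Remark 5.7 of [1] states that for more general sets the variance is dominated by the perimeter, defined there as the $(d-1)$-dimensional measure $|\partial\Omega|$ of the boundary. For completeness, we derive this from (5) by a standard covering argument.

**Proposition 3.6.** *Let $\|g\|_2=1$ and $M_g<\infty$. If $\Omega$ is a bounded Borel set whose boundary has finite $(d-1)$-dimensional Hausdorff measure $|\partial\Omega|$, then*
$$\mathbb V[\mathcal X(\Omega)]\le2^{d-1}M_g\,|\partial\Omega| .$$

*Proof.* Fix $z\neq 0$. If $w\in\Omega$ and $w-z\notin\Omega$, the segment between these two points meets $\partial\Omega$. Hence $\Omega\setminus(\Omega+z)\subset\partial\Omega+[0,1]z$.

Given $\varepsilon>0$, the definition of Hausdorff measure provides a countable cover of $\partial\Omega$ by sets $E_j$ of diameters $\delta_j\le\varepsilon$ with
$$\sum_j\kappa_{d-1}(\delta_j/2)^{d-1}\le|\partial\Omega|+\varepsilon .$$
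Each set $E_j+[0,1]z$ lies in a cylinder of radius $\delta_j$ and height $|z|+2\varepsilon$. Adding the volumes and letting $\varepsilon\to0$ gives $|\Omega\setminus(\Omega+z)|\le2^{d-1}|z|\,|\partial\Omega|$. Now apply (5). $\square$

### 3.4. Higher Landau levels

The *pure polyanalytic ensemble* of order $r$ describes electrons in the Landau level of index $r$. It is the DPP on $\mathbb C$ with kernel
$$K_r(z,w)=L_r(\pi|z-w|^2)\,e^{\pi z\overline w-\frac\pi2(|z|^2+|w|^2)},$$
where $L_r$ is the Laguerre polynomial of degree $r$, with $L_r(0)=1$. On $\mathbb C^m=\mathbb R^d$ one takes the product kernel $\prod_{j=1}^mK_{r_j}(z_j,w_j)$. These processes correspond to Hermite windows, but that identification is not needed to recover [1, Corollary 5.11].

**Corollary 3.7.** *For every pure polyanalytic ensemble on $\mathbb R^d$, the ratio $\sigma^2(R)/R^{d-1}$ is positive and nondecreasing, and has a finite limit. For $d=2$ and order $r$, the limit is*
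$$\frac2{\sqrt\pi}\int_0^\infty\sqrt u\,L_r(u)^2e^{-u}\,du .$$

*Proof.* The derivation of (3) used only that $K(z,z)=1$ and that $|K(z,w)|^2=\Theta(z-w)$ for a probability density $\Theta$. For $K_r$ this holds with $\Theta(z)=L_r(\pi|z|^2)^2e^{-\pi|z|^2}$. Indeed, the substitution $u=\pi|z|^2$ and the orthonormality of the Laguerre polynomials give
$$\int_{\mathbb C}\Theta(z)\,dz=\int_0^\infty L_r(u)^2e^{-u}\,du=1 .$$
For a product kernel, $\Theta$ is a product of such densities. In all cases the first moment is finite because of the Gaussian factor. For $d=2$, the same substitution and $\kappa_1=2$ give the stated limit. $\square$

The planar limit equals $1$ for $r=0$ and $7/4$ for $r=1$. The planar constants were computed by Shirai [8], with a different normalization of the density.

## 4. Conclusions

For a window function of norm one, the number variance of a WH ensemble in a ball is the average volume that the ball uncovers under a random translation with density $|V_gg|^2$. Computing this volume chord by chord shows that $\sigma^2(R)/R^{d-1}$ increases to $\kappa_{d-1}\int|z|\,|V_gg(z)|^2\,dz$. Under the decay hypothesis of [1] the limit is finite, and both variance bounds of that paper follow. The argument needs no isotropy, and it applies equally to bounded convex observation windows with nonempty interior and to the higher Landau levels.
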